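# Memoryless feedback for non-Markovian fully-coupled FBSDEs: a sharp Lipschitz threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep learning solvers for forward-backward stochastic differential equations (FBSDEs) with path-dependent data usually give the network a summary of the past. We determine when this can be avoided in the first algorithm of Ji, Peng, Peng and Zhang, whose networks receive only the current values of $(X,Y)$. Let $h$ be the time step and $L$ the Lipschitz constant allowed for the networks. For scalar $Y$, the minimal loss tends to zero for every equation in a nondegenerate fully-coupled class if and only if $\liminf L\sqrt h\ge c_*\approx1.556$. Here $c_*$ is the first positive zero of $c\mapsto\mathbb E\log|1+cG|$, with $G$ standard normal. For vector-valued $Y$, the condition is only $L\to\infty$.

**Keywords** deep learning · fully-coupled FBSDEs · path dependence · feedback control · Lyapunov exponent

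## 1 Introduction

Since the work of Pardoux and Peng [1], the theory of BSDEs has allowed the generator and the terminal value to depend on the whole Brownian path. Many financial contracts require this generality. In this paper, we consider the fully-coupled FBSDE

$$
\begin{cases}
X_t=X_0+\int_0^t b(s,X_s,Y_s,Z_s)\,ds+\int_0^t\sigma(s,X_s,Y_s,Z_s)\,dW_s,\\[2pt]
Y_t=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\,ds-\int_t^T Z_s\,dW_s,
\end{cases}\tag{1.1}
$$

in which $f$ and $g$ may depend on the path of $W$.

The deep BSDE method of E, Han and Jentzen [2] runs both equations forward, represents $Z$ by neural networks and minimizes the terminal mismatch. Han and Long [3] analyzed it under weak coupling, and Ji, Peng, Peng and Zhang [4] gave three algorithms for the fully-coupled case. Later estimates allow $Z$ in the drift [5] and strong coupling [6]. Bender and Flierl [6] also observe that their bounds require control of the networks' Lipschitz constants as the grid is refined. These estimates concern Markovian equations. For path-dependent data, one usually enlarges the input of the network, for instance by signatures [7, 8]. Error bounds for coupled non-Markovian equations are given in [9].

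The algorithms of [4] differ in their inputs, which are $(X,Y)$, $X$ and $(X,Y,Z)$. The third is suggested there as a candidate for random coefficients. In the first, the input $Y$ looks redundant, since a Markovian solution has the form $Y_t=u(t,X_t)$. However, the simulated $Y$ depends on the past, and the controller can steer it. This raises a question: *can the first algorithm solve every path-dependent equation by using $Y$ as its only memory, and how steep must its networks be?*

We give an exact answer in Theorem 3. For scalar $Y$, the necessary and sufficient Lipschitz constant is asymptotically $c_*/\sqrt h$, whatever the horizon and the dimension of $X$. The critical value itself is sufficient. For vector-valued $Y$, any Lipschitz bound tending to infinity is enough. We also show that the continuous-time feedback problem can have a positive value when $Y$ is scalar, although its discrete versions have values tending to zero. To our knowledge, no threshold of this kind was known.

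Some of the ideas have precedents. Signalling through a controlled state goes back to Witsenhausen [10]. In finite discrete time, Bartl, Beiglböck and Pammer [11] proved that Markov chains are dense among filtered processes. The sign of $\mathbb E\log|1+cG|$ decides the almost sure stability of the Euler scheme for a linear equation, as in Higham [12]. Our lower bound is a discrete form of the classical comparison principle for scalar SDEs. The new difficulty is that $Y$ is perturbed through a stochastic integral and must stay close to the solution. Different histories therefore have to cross each other repeatedly without being confused. We show that all these crossings can be made at arbitrarily small total cost, and that $c_*$ is exactly the slope they require.

Section 2 gives the assumptions and the main theorem. Section 3 solves an auxiliary control problem in which $Y$ may jump. Section 4 converts the jumps into steps of the numerical scheme and derives the obstruction below $c_*$. Section 5 gives examples, one of which completes the proof, and Section 6 concludes.

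## 2 Preliminaries on FBSDEs and feedback controls

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented filtration $(\mathcal F_t)$. The processes $X,Y,Z$ take values in $\mathbb R^d,\mathbb R^m,\mathbb R^{m\times d}$, and $X_0$ is deterministic. We write $S=(X,Y)$ and $\|Z\|^2=\mathbb E\int_0^T|Z_t|^2dt$, where $|\cdot|$ is the Euclidean norm. The first basis vector of $\mathbb R^m$ is $\mathbf e$.

**Assumption 1.**

(i) $b,\sigma$ are deterministic and $f$ is progressively measurable. All three are continuous in $t$ and uniformly Lipschitz in $(x,y,z)$, and $f(\cdot,0,0,0)$ is bounded.

(ii) The $d\times d$ matrix $\sigma$ is bounded and has a bounded inverse.

(iii) $g$ is $\mathcal F_T$-measurable and uniformly Lipschitz in $x$, and $g(0)\in L^2$.

**Assumption 2.** FBSDE (1.1) has a square-integrable adapted solution $(X,Y,Z)$. If the Lipschitz constant $\ell$ of $\sigma$ in $z$ is positive, then $|Z_t\sigma^{-1}(t,S_t,Z_t)|\le R$ for some constant $R<1/\ell$.

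In the Markovian case, $Z\sigma^{-1}=\nabla u$, and the last condition makes the algebraic equation $z=\nabla u\,\sigma(t,x,u,z)$ a contraction. We impose no restriction on $T$.

Let $h=T/N$, $t_i=ih$ and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. Algorithm 1 of [4] uses the scheme

$$
\begin{cases}
Z_i^N=\phi_i(S_i^N),\qquad S_0^N=(X_0,y_0),\\
X_{i+1}^N=X_i^N+b(t_i,S_i^N,Z_i^N)h+\sigma(t_i,S_i^N,Z_i^N)\Delta W_i,\\
Y_{i+1}^N=Y_i^N-f(t_i,S_i^N,Z_i^N)h+Z_i^N\Delta W_i.
\end{cases}\tag{2.1}
$$

We regard $Z^N$ as a step process and define

$$
V_N(L)=\inf\big\{\mathbb E|Y_N^N-g(X_N^N)|^2:\ y_0\in\mathbb R^m,\ \text{each }\phi_i\text{ is }L\text{-Lipschitz}\big\}.
$$

Let $V_{\rm cont}$ be the corresponding infimum in continuous time. It is taken over $y_0$ and all Borel feedbacks $\phi(t,x,y)$ that are Lipschitz in $(x,y)$ uniformly in $t$, with $\phi(\cdot,0,0)$ bounded. No bound is placed on their Lipschitz constants.

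For a standard normal variable $G$, put

$$
\lambda(a)=\mathbb E\log|1+aG|,\qquad c_*=\inf\{a>0:\lambda(a)\ge0\}.
$$

Numerically $c_*\approx1.556$. The proofs do not use this value.

**Lemma 1.** *We have $0<c_*<\infty$ and $\lambda(c_*)=0$. For each $c<c_*$ there is $q\in(0,1)$ such that $\mathbb E|1+aG|^q\le1$ for all $a\in[0,c]$.*

*Proof.* The function $|1+u|^{1/2}$ differs from $1+u/2-u^2/8$ by at most $C|u|^3$ on $\mathbb R$. Hence $\mathbb E|1+aG|^{1/2}<1$ on some interval $(0,a_0]$. By Jensen's inequality, on this interval $\lambda<0$ and the required bound holds for every $q\le1/2$. The function $\lambda(a)=\log a+\mathbb E\log|G+1/a|$ is continuous on $(0,\infty)$ and tends to infinity, which gives the first assertion.

On $[a_0,c]$, Taylor's formula in $q$ gives $\mathbb E|1+aG|^q\le1+q\lambda(a)+Cq^2$ uniformly in $a$. Since $\lambda$ has a negative maximum there, any sufficiently small $q$ works. ∎

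**Lemma 2.** *Take $y_0=Y_0$. If $\|Z^N-Z\|\to0$ as $N\to\infty$, then $\mathbb E\max_i|S_i^N-S_{t_i}|^2\to0$ and the loss tends to zero. The same holds for controls in continuous time.*

*Proof.* In (1.1), freeze $(t,S_t)$ at the preceding grid point. By dominated convergence, this changes each coefficient by a term tending to zero in $\|\cdot\|$. The inequalities of Doob and Gronwall then give

$$\mathbb E\max_i|S_i^N-S_{t_i}|^2\le C\|Z^N-Z\|^2+o(1).$$

Finally, $Y_T=g(X_T)$ and $g$ is Lipschitz. In continuous time no freezing is needed. ∎

**Theorem 3.** *Fix $d,m,T$ and a sequence $L_N\ge0$. Call the sequence sufficient if $V_N(L_N)\to0$ for every FBSDE satisfying Assumptions 1 and 2.*

*(i) For $m=1$, it is sufficient if and only if $\liminf_N L_N\sqrt{T/N}\ge c_*$.*

*(ii) For $m\ge2$, it is sufficient if and only if $L_N\to\infty$.*

*(iii) $V_{\rm cont}=0$ for every such FBSDE if and only if $m\ge2$.*

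*For a sufficient sequence, one can take $y_0=Y_0$ and choose the feedbacks so that $\|Z^N-Z\|\to0$. The scheme then converges to the solution.*

## 3 Solving FBSDEs by feedback controls with jumps

A *jump strategy* consists of the following:

- a bounded continuous feedback $\phi(t,x,y)$, Lipschitz in $(x,y)$ uniformly in $t$;
- finitely many times $0=u_0<u_1<\cdots<T$;
- Borel kernels $\kappa_l(x,y;dy')$ with mean $y$ and bounded variance.

Its state $\tilde S$ starts from $\tilde S_{0-}=(X_0,Y_0)$ and follows (1.1) forward in time with control $\phi(t,\tilde S_t)$. At time $u_l$, the component $\tilde Y$ is redrawn from $\kappa_l(\tilde S_{u_l-};\cdot)$, using independent randomness. The error of the strategy is

$$
\mathcal E=\|\phi(\cdot,\tilde S)-Z\|^2+\sum_l\mathbb E|\Delta\tilde Y_{u_l}|^2.\tag{3.1}
$$

Let $\nu(\alpha,\beta)$ be the centered law on $\{-\alpha,\beta\}$, equal to the point mass at zero if $\alpha\beta=0$. A *two-point kernel* moves $y$ in the direction $\mathbf e$ by an amount with law $\nu(\alpha(x,y),\beta(x,y))$, where $\alpha,\beta$ are Borel functions with values in $[0,1]$. We will make $\mathcal E$ arbitrarily small using only these kernels.

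### 3.1 Reduction to finitely many labels

We first simplify the control to be approximated. If $\ell=0$, truncate $Z$ and replace $S$ by the state driven by the truncated control. Thus in all cases we may assume that $P=Z\sigma^{-1}$ satisfies $|P|\le R$, with $R\ell<1$.

For $|p|\le R$, the contraction principle gives a unique solution $\zeta(t,x,y,p)$ of

$$\zeta=p\,\sigma(t,x,y,\zeta).\tag{3.2}$$

It is bounded, continuous, and uniformly Lipschitz in $(x,y,p)$, and $Z_t=\zeta(t,S_t,P_t)$. If $P$ is replaced by $P'$ with $|P'|\le R$, and the state is recomputed, then Gronwall's inequality shows that the control changes by at most $C\|P-P'\|$.

By the triangle inequality, we may therefore assume until the end of Section 4.2 that $Z_t=\zeta(t,S_t,P_t)$, where $P$ is adapted, has finitely many values, and switches only at finitely many fixed dyadic multiples of $T$. The terminal condition is not used in approximating this control.

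**Lemma 4.** *For every $\eta>0$ there exist*

- *a grid $s_k=kT/M$ containing the switching times of $P$,*
- *a finite partition of $\mathbb R^{d+m}$ into cells whose boundaries are null for the law of each $S_{s_k}$,*
- *a matrix $p_j$ with $|p_j|\le R$ for each word $j$ of fewer than $M$ cells,*

*such that the words $J_k^0$ formed by the cells containing $S_{s_1},\dots,S_{s_k}$ satisfy*

$$\mathbb P\big(p_{J_k^0}=P_{s_k}\text{ for all }k<M\big)\ge1-\eta.$$

*Proof.* We claim that at each switching time $v$, the value $P_v$ is almost surely a function of $(S_t)_{t\le v}$. The value $P_0$ is deterministic. If the claim holds before $v$, then this path determines $Z$ on $[0,v)$. It therefore determines $W=\int\sigma^{-1}(dX-b\,dt)$ on $[0,v]$, and hence $P_v$.

Refine the dyadic time grid, and refine the partition along a dense family of coordinate hyperplanes that are null for the laws of $S$ at all dyadic times. The $\sigma$-fields generated by the words up to time $v$ increase to $\sigma(S_t:t\le v)$. Apply martingale convergence to the finitely many events $\{P_v=p\}$. ∎

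We call these words *labels* and number them $1,\dots,K$.

### 3.2 Writing the label into $Y$

Choose $0<\delta\le1/K$ and put $r=\delta^K/8$. With $p_j^1$ the first row of $p_j$, define

$$
\rho_j(x,y)=y^1-p_j^1x,\qquad d_j=\operatorname{dist}(\rho_j,\delta^j\mathbb Z),
$$
$$
A_j=\{d_j=0,\ \ d_i\ge r\text{ for all }i<j\}.
$$

Thus label $j$ is assigned a family of parallel hyperplanes, with gaps wherever they come near a coarser family.

On any line in the $y^1$-direction, consecutive points of $A_j$ are at most $K\delta^j$ apart. Indeed, take $K$ consecutive points of $\{d_j=0\}$. Each $i<j$ excludes at most one of them, because $2r<\delta^j$ and $(K-1)\delta^j+2r<\delta^i$. So at least one remains.

*Rounding to $A_j$* means moving $y^1$ to one of the two neighbouring points of $A_j$ on this line, with probabilities that preserve the mean. Points of $A_j$ stay fixed. This is a two-point kernel.

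Let $u_l=l\tau$ refine the grid $(s_k)$. We define a process $\bar S$ together with an explicit label $J$, starting from $(X_0,Y_0)$ and the empty word.

1. At each $s_k$ with $1\le k<M$, append the cell of $\bar S_{s_k-}$ to $J$.
2. At each $u_l<T$, after any such update, round to $A_J$.
3. Between these times, use the control $\bar Z_t=\zeta(t,\bar S_t,p_J)$.

Write $\Sigma=\sum_l\mathbb E|\Delta\bar Y_{u_l}|^2$.

**Lemma 5.** *For fixed labels, $\Sigma\to0$ as $\delta\to0$, uniformly in $\tau$. For all sufficiently small $\delta$ and all $\tau$,*

$$\|\bar Z-Z\|^2+\Sigma\le C\eta,$$

*where $C$ does not depend on $\eta,K,M,\delta,\tau$.*

*Proof.* We first bound the jumps and then compare the labels.

*Step 1.* Consider a time $u_l$ outside the grid $(s_k)$, with current label $j$. By (3.2), the process $\rho_j(\bar S)$ has no Brownian part on $(u_{l-1},u_l)$. Hence

$$
e_l:=d_j(\bar S_{u_l-})\le C\int_{u_{l-1}}^{u_l}(1+|\bar S_t|)\,dt.\tag{3.3}
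$$

Let $H_i$ be the piecewise linear interpolation of $\rho\mapsto\rho^2$ on $\delta^i\mathbb Z$. It is convex and its slope increases by $2\delta^i$ at each node. Moreover, $0\le H_i(\rho)\le\rho^2+1$ and $|H_i'(\rho)|\le2|\rho|+1$.

Conditionally on the past before the jump, let $v_l$ be the variance of the jump, and let $I_{i,l}\ge0$ be the mean increase of $H_i(\rho_i(\bar S))$. We claim that

$$
v_l\le2K^2\delta\Big(e_l+\sum_{i=1}^K I_{i,l}\Big).\tag{3.4}
$$

Work on the line along which we round. Let $y$ be the current point and $y^\circ$ a nearest point of $\{d_j=0\}$. We always have $v_l\le K^2\delta^{2j}/4$. If $y^\circ\in A_j$, then $v_l\le K\delta^je_l$. If $e_l\ge\delta^j/8$, then $v_l\le2K^2\delta^je_l$.

In the remaining case, there are $i<j$ and a point $w$ of $\{d_i=0\}$ with $|y^\circ-w|<r$. Then $|y-w|<\delta^j/4$, while both possible destinations are at distance at least $7\delta^j/8$ from $w$. The function $H_i\circ\rho_i-\delta^i|\cdot-w|$ is convex on the line. Therefore $I_{i,l}\ge\delta^{i+j}/2$, and $v_l\le K^2\delta I_{i,l}/2$. This proves (3.4).

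Between jumps, convexity bounds the increment of $H_i(\rho_i(\bar S))$ from below by $H_i'(\rho_i(\bar S_{u_l}))$ times the increment of $\rho_i(\bar S)$. The Brownian part of this product has mean zero, and the drift has linear growth. Summing over all intervals and jumps gives

$$
\sum_l\mathbb EI_{i,l}\le C\Big(1+\sup_t\mathbb E|\bar S_t|^2\Big)\le C(1+\Sigma).
$$

The last bound follows from Gronwall's inequality, since the jumps are martingale differences. Combining this with (3.3) and (3.4), and adding the $M$ jumps at the times $s_k$, we obtain

$$\Sigma\le MK^2\delta^2+CK^3\delta(1+\Sigma).$$

Since $\Sigma$ is finite, $\Sigma=O(\delta)$ uniformly in $\tau$.

*Step 2.* Let $\vartheta$ be the first $s_k$ at which $J\ne J_k^0$ or $p_{J_k^0}\ne P_{s_k}$, with $\vartheta=T$ if there is none. Before $\vartheta$, the processes $S$ and $\bar S$ solve the same Lipschitz equation apart from the jumps. Hence

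$$\mathbb E\sup_{t<\vartheta}|\bar S_t-S_t|^2\le C\Sigma.$$

If the labels differ at $\vartheta=s_k$, this supremum is at least the distance from $S_{s_k}$ to the cell boundaries, which is almost surely positive. Thus $\mathbb P(\vartheta<T)\le2\eta$ for small $\delta$, uniformly in $\tau$. It follows that $\|p_J-P\|^2\le8R^2T\eta$. Another application of Gronwall's inequality gives $\|\bar Z-Z\|^2\le C(\eta+\Sigma)$. Finally, take $\delta$ so small that $\Sigma\le\eta$. ∎

### 3.3 Reading the label from $(X,Y)$

**Proposition 6.** *For every $\varepsilon>0$ there is a jump strategy with two-point kernels and $\mathcal E<\varepsilon$.*

*Proof.* Fix $\eta$ and $\delta$ so that the bound in Lemma 5 is below $\varepsilon/2$. Put $r'=r/(4+4R)$ and

$$U_j=\{d_j\le r/4,\ \ d_i\ge r/2\text{ for all }i<j\}.$$

The functions $d_j$ are $(1+R)$-Lipschitz. So the sets $U_j$ are at mutual distance at least $r'$, and $U_j$ contains the $r'$-neighbourhood of $A_j$. Define

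$$
\phi(t,\cdot)=\sum_j\big(1-2\operatorname{dist}(\cdot,U_j)/r'\big)_+\,\zeta(t,\cdot,p_j).
$$

Let $\kappa_0$ be the initial rounding of $\bar S$. For $l\ge1$, let $\kappa_l$ act on $U_j$ as the labelled process would if its previous label were $j$. Outside these sets it makes no jump.

With the same randomness, $\tilde S$ and $\bar S$ coincide, together with their controls, unless $\bar S$ oscillates by more than $r'$ on some interval $[u_l,u_{l+1})$. The jumps are martingale differences bounded by one. The inequalities of Burkholder and Gronwall therefore give $\sup_t\|\bar S_t\|_{L^6}\le C\tau^{-1/2}$. The diffusion coefficients are bounded and the drifts have linear growth, so the oscillation on one interval is at most $C\sqrt\tau$ in $L^6$.

By Markov's inequality and a union bound, the exceptional event has probability $O(\tau^2)$. On this event the controls are bounded and $\sum_l|\Delta\tilde Y_{u_l}|^2\le T/\tau$. Its contribution to $\mathcal E$ is $O(\tau)$, so it suffices to take $\tau$ small. ∎

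## 4 Numerical schemes under a Lipschitz constraint

### 4.1 Replacing a jump by finitely many moves

Let $B$ be a scalar Brownian motion. A *move* keeps $x$ fixed and changes $y$ as follows.

- For $m=1$, it sends $y$ to $y+\psi(x,y)B_1$, where $\psi$ is bounded and $c_*$-Lipschitz.
- For $m\ge2$, it sends $y$ to the time-one solution of $dy_s=\psi(x,y_s)\,dB_s$, where $\psi$ is bounded, Lipschitz and $\mathbb R^m$-valued.

A *chain* is a finite composition of moves with independent noises. It preserves the mean, has bounded variance, and is Lipschitz in $(x,y)$ as a map into $L^2$.

Call a kernel $\kappa$ with bounded displacement *attainable* if, for every probability measure $\mu$ on $\mathbb R^{d+m}$,

$$
\inf_{\text{chains }\Pi}\int\mathcal W_2^2\big(\Pi(x,y),\kappa(x,y)\big)\,d\mu=0,
$$

where $\mathcal W_2$ is the quadratic Wasserstein distance.

**Lemma 7.** *Every two-point kernel is attainable.*

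*Proof.* We attain some elementary kernels and then compose them.

*Step 1: compositions.* Suppose $\kappa$ and $\kappa'$ are attainable. First choose a chain $\Pi'$ approximating $\kappa'$ under the image of $\mu$ by $\kappa$. It has a finite Lipschitz constant $\Lambda$ in $\mathcal W_2$. For any chain $\Pi$,

$$
\mathcal W_2(\Pi'\circ\Pi,\kappa'\circ\kappa)\le\Lambda\,\mathcal W_2(\Pi,\kappa)+\Big(\int\mathcal W_2^2(\Pi',\kappa')\,d\kappa\Big)^{1/2}.
$$

Choosing $\Pi$ afterwards shows that $\kappa'\circ\kappa$ is attainable.

*Step 2: exit kernels.* Let $Q\subset\mathbb R^d$ be an open cube. For $m=1$, let $O=(a^-,a^+)\setminus F$ with $F$ finite. For $m\ge2$, let $O$ be an open convex set whose chords in a given direction $e$ have bounded length.

For $(x,y)\in Q\times O$, the *exit kernel* sends $y$ to $a^\pm$, respectively to the two ends of its chord, preserving the mean. It fixes all other points. We claim that it is attainable.

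For $m\ge2$, take

$$\psi=A\min\{\operatorname{dist}((x,y),(Q\times O)^c),1\}\,e.$$

Started in $Q\times O$, the solution is a bounded martingale on its chord. It converges to a zero of $\psi$, that is, to an end of the chord. Increasing $A$ amounts to increasing time, so the claim follows by dominated convergence.

For $m=1$, take $0<\eta\le1$ and

$$\psi=\min\{c_*\operatorname{dist}((x,y),(Q\times O)^c),\eta\}.$$

Iterate $y_{k+1}=y_k+\psi(x,y_k)G_{k+1}$ with independent standard normal variables, starting from $(x,y_0)\in Q\times O$. Put

$$w_n=\mathbb E|y_n-y_0|^2=\mathbb E\sum_{k<n}\psi(x,y_k)^2.$$

The sequence stops when it leaves $(a^-,a^+)$, so

$$
\mathbb E\operatorname{dist}(y_n,[a^-,a^+])^4\le\sum_{k<n}\mathbb E|y_{k+1}-y_k|^4\le3\eta^2w_n.\tag{4.1}
$$

It follows that $\sqrt{w_n}\le a^+-a^-+(3\eta^2w_n)^{1/4}$. Hence $w_n$ is bounded uniformly in $n,\eta,x,y_0$. The martingale $y_n$ converges almost surely and in $L^2$, and its limit satisfies $\psi(x,y_\infty)=0$.

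The limit is not a point $w\in F\cap(a^-,a^+)$. Indeed, $y_k\ne w$ almost surely for every $k$, and when $y_k$ is close to $w$,

$$
\log|y_{k+1}-w|=\log|y_k-w|+\log|1+c_*G'_{k+1}|.
$$

Here the variables $G'_{k+1}=\operatorname{sign}(y_k-w)G_{k+1}$ are again independent and standard normal. Convergence to $w$ would force a random walk with mean step $\lambda(c_*)=0$ to tend to $-\infty$. This has probability zero, since a real random walk with centered integrable steps is recurrent [13].

Thus $y_\infty\notin(a^-,a^+)$. By (4.1), it is within $C\sqrt\eta$ in $L^2$ of a variable with values in $\{a^-,a^+\}$. The mean of that variable is within $C\sqrt\eta$ of $y_0$. So the law of $y_\infty$ is within $C\eta^{1/4}$ of the exit kernel in $\mathcal W_2$. Take $\eta$ small, then $n$ large, and use dominated convergence.

*Step 3: two-point kernels.* Fix $\mu$. The map $\nu$ is $\mathcal W_2$-continuous on $[0,1]^2$. By approximation in $L^1(\mu)$, we may therefore assume that $\alpha,\beta$ are uniformly continuous.

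For small $\theta$, choose finitely many disjoint open cubes $Q$ of side $\theta$, with centers $x_Q$, and a box $\mathcal B\subset\mathbb R^m$ with corners in $\theta\mathbb Z^m$, such that $\mu(\bigcup Q\times\mathcal B)\ge1-\theta$. We treat the cubes one after another.

First round each coordinate of $y$, using the exit kernels of finitely many slabs of width $\theta$. This sends $\mathcal B$ into the finite set $\Gamma=\mathcal B\cap\theta\mathbb Z^m$ and moves every point by at most $\theta\sqrt m$.

Next treat the points $v\in\Gamma$ in turn. Choose a segment with $v$ in its interior whose endpoints $a_v^-,a_v^+$ lie outside $\Gamma$, within $\theta$ of $v-\alpha(x_Q,v)\mathbf e$ and $v+\beta(x_Q,v)\mathbf e$ respectively. Let $F_v$ consist of $\Gamma\setminus\{v\}$ and all endpoints chosen earlier.

- For $m=1$, apply the exit kernel of $(a_v^-,a_v^+)\setminus F_v$.
- For $m\ge2$, tilt the segment slightly so that it misses $F_v$, and apply the exit kernel of a cylinder with this axis. Make all cylinders so thin that none meets another point of $\Gamma$ or an end face of an earlier cylinder.

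Each $v$ is sent to its own two endpoints and then stays there. No point is moved by more than one of these last kernels, so the total displacement is bounded independently of $\theta$. On $\bigcup Q\times\mathcal B$, the composition approaches the given kernel uniformly in $\mathcal W_2$ as $\theta\to0$. Steps 1 and 2 complete the proof. ∎

### 4.2 Construction of the feedbacks

*Proof of the positive assertions of Theorem 3.* Fix $\varepsilon>0$ and take the strategy of Proposition 6.

*Step 1.* Replace its kernels by chains, starting with the last one. When we reach $\kappa_l$, all later dynamics are Lipschitz in $L^2$, and the law $\mu$ of $\tilde S_{u_l-}$ has not changed. Apply Lemma 7 with this $\mu$, and couple the old and new jumps optimally. Such couplings can be chosen measurably [14, Corollary 5.22].

If the two jumps differ by $\varepsilon'$ in $L^2$, then $\sqrt{\mathcal E}$ changes by at most $C\varepsilon'$, with $C$ independent of the new chain. We can therefore keep $\mathcal E<\varepsilon$ throughout.

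After adding trivial moves, each chain has the same length $n$, with functions $\psi_{l,k}$ and noises $B^{l,k}$. For $m=1$, multiply all these functions by a number slightly less than one. There are finitely many moves, so $\mathcal E<\varepsilon$ still holds. Their Lipschitz constants are now at most some $c<c_*$.

*Step 2.* For small $\gamma>0$, define the windows

$$
\mathcal I_{l,k}=\big[(\lceil u_l/\gamma\rceil+k-1)\gamma,\ (\lceil u_l/\gamma\rceil+k)\gamma\big),\qquad1\le k\le n.
$$

We call their union over $k$ the $l$-th block. On $\mathcal I_{l,k}$, let $\phi^\gamma$ have first column $\gamma^{-1/2}\psi_{l,k}$ and other columns zero. Elsewhere let $\phi^\gamma=\phi$. For $m=1$, take $\gamma=h$ and use $\phi_i=\phi^h(t_i,\cdot)$ in (2.1). For $m\ge2$, use $\phi^\gamma$ in continuous time. Denote the resulting state and control by $S^\gamma,Z^\gamma$. We claim that

$$\|Z^\gamma-Z\|^2\to\mathcal E\qquad(\gamma\to0).\tag{4.2}$$

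Construct $W^\gamma$ from $W$ by replacing the increments of its first coordinate on each $\mathcal I_{l,k}$ with those of $B^{l,k}$, rescaled to that window. Then $W^\gamma$ is a Brownian motion, and $W^\gamma\to W$ uniformly almost surely. To compute the left side of (4.2), we may drive the system by $W^\gamma$ and evaluate the functionals $f$ and $Z$ at $W^\gamma$.

Since $W^\gamma$ and $W$ have the same law, Lusin's theorem gives $F(W^\gamma)\to F(W)$ in probability for every Borel map $F$ into a Polish space. Thus $f(W^\gamma,\cdot)\to f(W,\cdot)$ locally uniformly in probability. By uniform integrability, also $\|Z(W^\gamma)-Z(W)\|\to0$.

We show by induction that $S^\gamma$ at the beginning and end of block $l$ converges in $L^2$ to $\tilde S_{u_l-}$ and $\tilde S_{u_l}$. A block has length $n\gamma$, and $|Z^\gamma|\le C\gamma^{-1/2}$ on it. Since $\sigma$ is bounded and $b,f$ have linear growth, the change of $X^\gamma$ and the drift of $Y^\gamma$ over the block are $O(\sqrt\gamma)$ in $L^2$. After rescaling time, $Y^\gamma$ therefore follows the equations of the $l$-th chain, with the same noises and with errors tending to zero. The functions $\psi_{l,k}$ are Lipschitz and do not depend on $\gamma$, so convergence passes from the beginning of the block to its end.

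Between blocks and after the last one, $dW^\gamma=dW$ and the feedback is $\phi$. Work there in the filtration of $W$ enlarged at time zero by all the $B^{l,k}$. The estimate used for Lemma 2, together with the convergence of $f$, shows that $S^\gamma\to\tilde S$ and $Z^\gamma\to\phi(\cdot,\tilde S)$ in $L^2$ on these intervals. This completes the induction.

By Itô's isometry, the integral of $\mathbb E|Z^\gamma|^2$ over block $l$ converges to $\mathbb E|\Delta\tilde Y_{u_l}|^2$. The integral of $\mathbb E|Z|^2$ over the block tends to zero. This proves (4.2).

*Step 3.* Let $m=1$. For all large $N$, the feedbacks above are $(c/\sqrt h)$-Lipschitz and satisfy $\|Z^N-Z\|^2<\varepsilon$. They are eventually admissible whenever $\liminf L_N\sqrt h\ge c_*$.

Let $m\ge2$. Fix $\gamma$ with $\|Z^\gamma-Z\|^2<\varepsilon$. The feedback $\phi^\gamma$ is bounded, uniformly Lipschitz and piecewise continuous in time. It is admissible in continuous time, and the controls of its Euler schemes converge to $Z^\gamma$. These schemes are eventually admissible whenever $L_N\to\infty$.

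Now undo the reduction of Section 3.1, let the errors tend to zero along a diagonal sequence, and apply Lemma 2. ∎

*Remark.* Parts (i) and (ii) also hold when the $\phi_i$ must be ReLU networks of unrestricted size. Our feedbacks are bounded and eventually satisfy the Lipschitz constraint strictly. Cutting off slowly, mollifying and interpolating approximates them locally uniformly by continuous maps with finitely many affine pieces that satisfy the same constraint. Every such map is a ReLU network [15]. For fixed $N$, the controls and states in (2.1) converge in $L^2$ under this approximation.

### 4.3 The obstruction below the threshold

Take $X_0=0$, $b=0$, $\sigma=I$, $f=0$ and $g=\xi(W)\in L^2$. Then $X=W$, $Y_t=\mathbb E[\xi\mid\mathcal F_t]$, and both assumptions hold.

Fix $s\in(0,T)$. Let $W'$ be obtained from $W$ by replacing its Brownian bridge on $[0,s]$ with an independent one. Then $W'$ is a Brownian motion and $W'=W$ on $[s,T]$. Put

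$$D_t=Y_t(W)-Y_t(W'),\qquad s\le t\le T.$$

**Proposition 8.** *Suppose that the loss tends to zero along a sequence of one of the following kinds:*

*(a) $m=1$, and schemes (2.1) with $N\to\infty$ and Lipschitz constants at most $c/\sqrt h$, where $c<c_*$;*

*(b) any $m$, and schemes (2.1) with $N\to\infty$ and Lipschitz constants at most a fixed $L$;*

*(c) $m=1$, and Lipschitz feedbacks in continuous time.*

*Then almost surely $D$ stays at zero after its first zero in $[s,T]$.*

*Proof.* Extend each approximating $Y$ to all times as a stochastic integral. By Doob's inequality it converges to $Y$ in $L^2$, uniformly in time. Run the same feedback on $W$ and $W'$, and let $\hat D$ be the difference of the two results. Then $\hat D\to D$ in the same sense. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the new bridge.

In the discrete cases, for $t_i\ge s$ both runs have the same $X$. Hence

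$$\hat D_{t_{i+1}}=\hat D_{t_i}+\Xi_i\Delta W_i,\qquad|\Xi_i|\le\operatorname{Lip}(\phi_i)\,|\hat D_{t_i}|,$$

with $\Xi_i$ measurable with respect to $\mathcal G_{t_i}$.

In case (a), the conditional law of $\hat D_{t_{i+1}}$ is that of $\hat D_{t_i}(1+aG)$ for some $a\in[0,c]$. By Lemma 1, $|\hat D_{t_i}|^q$ is a supermartingale. In case (b), $e^{-L^2t_i}|\hat D_{t_i}|^2$ is a supermartingale. In case (c), $d\hat D_t=\hat D_ta_t\,dW_t$ with $a$ bounded, so $|\hat D|$ is a martingale.

These properties pass to the limit, using grid times that decrease to given times in the discrete cases. Thus $|D_t|^q$, $e^{-L^2t}|D_t|^2$ or $|D_t|$, respectively, is a continuous nonnegative supermartingale. Such a process is absorbed at zero. ∎

Only the Lipschitz constant in $y$ was used in this proof.

## 5 Examples

Both examples use the setting of Section 4.3.

### 5.1 Example 1. A squared forward increment

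Let $\xi=(W_T^1-W_{T/2}^1)^2\,\mathbf e$. For $t\ge T/2$,

$$Y_t=\big((W_t^1-W_{T/2}^1)^2+T-t\big)\mathbf e.$$

Take $s=3T/4$, and let $A$ and $A'$ be the first coordinates of $W_{T/2}$ and $W'_{T/2}$. Then $A\ne A'$ almost surely, and

$$D_t=(A'-A)(2W_t^1-A-A')\,\mathbf e.$$

Conditionally on $\mathcal G_s$, its first coordinate is a nondegenerate Brownian motion. With positive probability it reaches zero and leaves again before $T$. Proposition 8 therefore gives

$$
\begin{aligned}
&\liminf_N V_N(c/\sqrt h)>0\ \text{ for all }c<c_*,\quad\text{and}\quad V_{\rm cont}>0,&&\text{if }m=1,\\
&\liminf_N V_N(L)>0\ \text{ for all }L<\infty,&&\text{for every }m.
\end{aligned}
$$

A sequence $L_N$ that violates the condition in (i) or (ii) has a subsequence covered by these bounds. This completes the proof of Theorem 3. ∎

The example also separates the algorithms of [4]. Take $m=d=1$, so that $Z_t=2(W_t-W_{T/2})$ for $t>T/2$. In Algorithm 2, the control $Z$ is a function of $X$ alone. By Itô's isometry, its loss has lower limit at least

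$$
4\int_{T/2}^T\operatorname{Var}(W_{T/2}\mid W_t)\,dt=T^2(1-\log2),
$$

however steep its networks are.

At a fixed point of Algorithm 3, we have $Z_i=\phi_i(X_i,Y_i,Z_i)$. If $\phi_i$ is $L$-Lipschitz in $(x,y)$ and $\chi$-Lipschitz in $z$, with $\chi<1$, this is a feedback of the form (2.1) with constant $L/(1-\chi)$. The same lower bound then applies to that constant.

### 5.2 Example 2. An exponential of the path integral

Let $m=d=1$ and $\xi=\exp\int_0^TW_t\,dt$. Then

$$
Y_t=\exp\Big(\int_0^tW_u\,du+(T-t)W_t+\tfrac16(T-t)^3\Big),\qquad Z_t=(T-t)Y_t.
$$

Here $Z_t$ is not a function of $(t,X_t)$, but it is a $T$-Lipschitz function of $Y_t$. The values belonging to two histories never cross, and a bounded Lipschitz constant suffices. Thus the threshold concerns the whole class of equations, and a particular path-dependent equation may need much less.

## 6 Conclusions

Feedback on the current values of $(X,Y)$ can approximate nondegenerate fully-coupled FBSDEs with path-dependent generator and terminal value. For scalar $Y$, this requires asymptotically the Lipschitz constant $c_*/\sqrt h$, the smallest at which an Euler step can stop contracting nearby histories on the logarithmic scale. For vector-valued $Y$, histories can pass around each other, and any bound tending to infinity suffices. These results concern the minimal loss. They give no convergence rate and do not assert that gradient descent finds the feedbacks constructed here.
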